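# Confidence Corridors and Variable Selection under Accounting Identities: How Many Ratios Can an Additive Model Resolve?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The theory of simultaneous confidence corridors (SCCs) and variable selection for generalized additive models (GAMs) usually gives the predictors a joint density. In credit rating, many predictors are ratios computed from a few accounts, and no such density exists. We determine, up to constants, how many ratios a logistic GAM with twice-smooth components can resolve from $n$ observations. Let the predictors be ratios of weighted averages of $k\ge4$ accounts with values in $[1,2]$. However the ratios are chosen, all but $O\{(\log n)^{k-2}\}$ components admit no uniformly valid SCC narrower than order $(\log n)^{-2}$. Conversely, suppose the accounts have a density bounded above and below. We construct a system of order $(\log n)^{k-2}$ ratios in which every component has an oracally efficient estimator and a BIC is consistent. For linear logistic regression the corresponding number is of order $(\log n)^{k-1}$.

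**Keywords:** BIC; Concurvity; Confidence corridor; Financial ratio; Lower bound; Oracle smoother.

**JEL Classification:** C14; C35; C52; G33.

## 1 INTRODUCTION

The logistic GAM (Hastie and Tibshirani 1990) describes iid observations $(\mathbf X_i,Y_i)$, $1\le i\le n$, with binary responses by

$$\mathrm P(Y=1\mid\mathbf X)=b'\{m(\mathbf X)\},\qquad m(\mathbf X)=m_0+\sum_{\alpha=1}^d m_\alpha(X_\alpha),\qquad \mathsf E\,m_\alpha(X_\alpha)=0,\tag{1}$$

where $b(t)=\log(1+e^t)$. Building on Liu, Yang and Härdle (2013), Zheng, Liu, Yang and Härdle (2014, hereafter ZLYH) obtained an SCC for each $m_\alpha$ that is as narrow as if the other components were known. They also proved consistency of a BIC. Both results assume that $d$ is fixed and that $\mathbf X$ has a density bounded above and below.

Their application to corporate default shows why one would like to drop the density. Its predictors include current liabilities, non-current liabilities, total assets, and the share of equity in total liabilities and equity. With the usual definitions, the fourth is a function of the first three. An analyst can form any number of further ratios from the same accounts. We ask how many can be used before component-wise inference breaks down.

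Near-dependence among additive components is known as concurvity, see Buja, Hastie and Tibshirani (1989) and Donnell, Buja and Stuetzle (1994). The closest statistical work is Wahl (2014), who lets $d$ grow and bounds the risk for one component through angles between function spaces and Hilbert–Schmidt norms. Lu, Kolar and Liu (2020) and Gregory, Mammen and Wahl (2021) treat inference in sparse high-dimensional additive models. In these results, non-degeneracy of the design is a hypothesis. Kim and Choi (2026) give a recent treatment of simultaneous inference by smooth backfitting. Exact additive relations among functions of a few variables are studied in web geometry, see Pereira and Pirio (2015), but statistical accuracy depends on approximate relations. To our knowledge, the number of components that remain estimable has not been determined.

We show that for ratios of $k\ge4$ accounts, under the conditions of Section 2, this number has exact order $(\log n)^{k-2}$. The order is the same for all corridor widths from $n^{-2/5}$, up to logarithms, to a constant times $(\log n)^{-2}$.

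The impossibility half is a dimension count. It is related to low-rank approximation in analytic latent variable models (Udell and Townsend 2019). Most of the work lies in the matching construction, which must recover every component from the sum while amplifying errors by a factor of only $\exp\{O(d^{1/(k-2)})\}$, up to a logarithm.

The construction draws on several earlier ideas.

- Differential operators that annihilate ridge functions appear in Diaconis and Shahshahani (1984).
- Hartshorne and Hirschowitz (1982) showed that general lines impose the expected number of conditions on homogeneous polynomials. We need exponential bounds on the coefficients as well, and prove them for a special family of lines.
- Our integral representation follows Smith (1970) and Dupont and Scott (1980), with the dependence on the order tracked.
- Our bias correction uses balancing weights in the manner of Hirshberg and Wager (2021).

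Section 2 describes the designs. Sections 3 and 4 treat corridors and variable selection. Section 5 compares the GAM with linear logistic regression and states the limits of the results. Assumptions and proofs are in the Appendix.

## 2 ADDITIVE MODELS WITH DERIVED PREDICTORS

All predictors take values in $[0,2]$. Let $\mathcal M(C)$ be the set of additive functions $g=g_0+\sum g_\alpha$ such that

- $|g_\alpha|$, $|g'_\alpha|$ and the Lipschitz constant of $g'_\alpha$ are at most $C$, for $1\le\alpha\le d$;
- $|g|\le C$ on the support of $\mathbf X$.

We call $g$ *centered* if $\mathsf E g_\alpha(X_\alpha)=0$ for all $\alpha\ge1$. An SCC for $m_\alpha$ on an interval $I_\alpha$ is *honest* if its coverage is at least $0.95$ for every centered $m\in\mathcal M(C_m)$.

The benchmark is the oracle smoother $\widetilde m_\alpha(x)$ of ZLYH. With $m_{-\alpha}=m-m_\alpha$ and $K_h=h^{-1}K(\cdot/h)$, it is the root in $a$ of

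$$\widetilde\Psi(a)=n^{-1}\sum_{i=1}^nK_h(X_{i\alpha}-x)\,[Y_i-b'\{a+m_{-\alpha}(\mathbf X_i)\}].\tag{2}$$

An *analytic design of dimension $q$* has $X_\alpha=\varphi_\alpha(\mathbf V)$, where $\mathbf V$ lies in a fixed cube of $\mathbb R^q$ and the $\varphi_\alpha$ are uniformly analytic. A *ratio system* on accounts $\mathbf U\in\Omega=[1,2]^k$ has

$$X_\alpha=\langle A_\alpha,\mathbf U\rangle/\langle B_\alpha,\mathbf U\rangle,$$

where $A_\alpha,B_\alpha$ are nonnegative weight vectors with the same positive total. Every ratio system is an analytic design with $q=k-1$. To see this, take $V_j=U_j/U_k$ and normalize the totals to one. The denominators then have real part at least $1/4$ within complex distance $1/4$ of $[1/2,2]^{k-1}$.

Our extremal example is the *lattice system*. Put $p=k-2$, and index $d=J^p$ predictors by $\alpha\in\{1,\dots,J\}^p$. Let

$$X_\alpha=\frac{w_1U_2+\dots+w_pU_{k-1}+U_k}{w_1U_1+\dots+w_pU_{k-2}+U_{k-1}},\qquad w=w^\alpha=w^\circ+\frac{\varepsilon}{J}(\alpha-\zeta).\tag{3}$$

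The positive vector $w^\circ$ and the number $\varepsilon$ depend only on $k$. They and the shift $\zeta\in[0,1]^p$ are chosen in Section A.1. If the $U_j$ are consecutive quarterly figures, the ratios (3) are growth factors of weighted moving averages.

Let $R_\alpha$ be the range of $X_\alpha$. Varying $U_k$ from the center of $\Omega$ shows that $R_\alpha\supset[1-2\iota,1+2\iota]$ for some $\iota=\iota(k)>0$. For ratio systems we take $I_\alpha=I=[1-\iota,1+\iota]$.

## 3 LIMITS OF INFERENCE VIA SCC

### 3.1 Main Results

**Theorem 1** *Consider any analytic design of dimension $q$, under Assumptions (A1) and (A2), with $d$ arbitrary. There are constants $c,C>0$ such that, for large $n$, all but at most $C(\log n)^{q-1}$ indices $\alpha$ have the following property. Under every centered $m\in\mathcal M(C_m-1)$, every honest SCC for $m_\alpha$ on $I_\alpha$ has maximal width at least $c(\log n)^{-2}$ with probability at least $0.9-n^{-1/2}$.*

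This holds even if the design distribution is known and $\mathbf V$ is observed. The next theorem concerns the estimator $\widehat m_\alpha$ of Section 3.2, which does not use the density of $\mathbf U$.

**Theorem 2** *Consider the lattice system with $k\ge4$, under Assumptions (A1), (A3) and (A4). There is $\kappa>0$ such that, uniformly in $J\le\kappa\log n$ and in $m$, with probability tending to one,*

$$\max_\alpha\sup_{x\in I}|\widehat m_\alpha(x)-\widetilde m_\alpha(x)|\le n^{-2/5-1/(20k)}.\tag{4}$$

*If in addition the density of $\mathbf U$ is Lipschitz and $h=n^{-1/5}$, the corridors $\widehat m_\alpha\pm n^{-2/5}(\log n)^{k-1}$ cover all $d$ components on $I$ with probability tending to one, again uniformly.*

The bound (4) is polynomially smaller than $(nh\log n)^{-1/2}$, the scale of the extreme value approximation in ZLYH. Any such limit law for the oracle smoother therefore passes to $\widehat m_\alpha$.

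Let $\nu_n(\delta)$ be the largest number of components admitting an honest SCC of half-width $\delta$ on $I$. The maximum is taken over all ratio systems on $k$ accounts, with any $d$. Theorem 1 with $q=k-1$ and Theorem 2 with $J=\lfloor\kappa\log n\rfloor$ give the main conclusion.

**Corollary 1** *Let $k\ge4$, let (A1) hold, and let $\mathbf U$ have a positive Lipschitz density on $\Omega$. There are $c,C>0$ such that, for large $n$,*

$$c(\log n)^{k-2}\le\nu_n(\delta)\le C(\log n)^{k-2}\quad\text{whenever}\quad n^{-2/5}(\log n)^{k-1}\le\delta\le c(\log n)^{-2}.$$

In particular, the exponent $q-1$ in Theorem 1 is sharp for every $q\ge3$.

### 3.2 Implementation

*Step 1: spline pilot.* Let $\bar g$ be obtained from $g$ by replacing each component with its linear spline interpolant on $N$ equally spaced interior knots. Put

$$\widehat L(g)=n^{-1}\sum_i[Y_ig(\mathbf X_i)-b\{g(\mathbf X_i)\}].$$

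For an index set $S$, let $\check m_S$ maximize $\widehat L(\bar g)$ over those $g\in\mathcal M(C_m)$ whose components outside $S$ vanish.

Split the sample into two halves, and write $\mathsf E_H$ for the average over a half $H$. The pilot $\check m$ used on $H$ is the fit with all indices, computed from the other half. Its components are centered by their means over that other half, and its intercept is adjusted accordingly.

*Step 2: balancing.* For an additive $g$ with $C^1$ components, write

$$|g|_*=|g_0|+\sum_\beta\sup_{R_\beta}(|g_\beta|+|g_\beta'|).$$

For each $\alpha$ and each $x$ in a grid of $I$ with mesh $1/n$, put

$$W=K_h(X_\alpha-x)\,b''\{\check m(\mathbf X)\},\qquad\Lambda_H(g)=\mathsf E_H\{W(g-g_\alpha)\}+\mathsf E_HW\cdot\mathsf E_Hg_\alpha .$$

With $\eta=3/\{8(k+2)\}$, choose weights $(\gamma_i)_{i\in H}$ that minimize the convex function

$$\mathcal J(\gamma)=\sup_{|g|_*\le n^{-\eta}}|\Lambda_H(g)-\mathsf E_H(\gamma g)|+(\mathsf E_H\gamma^2/n)^{1/2}+n^{-3/4}\max_i|\gamma_i|.\tag{5}$$

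Set $\widehat\Lambda_H=\mathsf E_H[\gamma\{Y-b'(\check m)\}/b''(\check m)]$. For $x$ off the grid, use the value at the nearest grid point.

*Step 3: kernel smoothing.* Let $\widehat m_\alpha(x)$ be the root in $a$ of

$$\widehat\Psi(a)=\sum_H\frac{\#H}{n}\Big(\mathsf E_H\big[K_h(X_\alpha-x)\{Y-b'(a+\check m_{-\alpha})\}\big]-\widehat\Lambda_H\Big),\tag{6}$$

or zero if there is no unique root.

## 4 LIMITS OF VARIABLE SELECTION

Let $S_0$ be the set of nonzero components. Define the signal strength as $\min_{\alpha\in S_0}\|m_\alpha\|$, where $\|\cdot\|$ is the $L^2(\mathrm P)$ norm. Using the full-sample fits of Step 1, let $\widehat S$ minimize

$$\mathrm{BIC}_S=-2\widehat L(\bar{\check m}_S)+\frac{1+(N+1)\#S}{n}(\log n)^k.\tag{7}$$

This is the criterion of ZLYH, with constrained fits and with the exponent $3$ raised to $k$.

**Theorem 3** *(i) Assume (A1) and (A2), and let each $X_\alpha$ have a density at least $c_f>0$ on $I_\alpha$. There is $C$ such that the following holds if $d>C(\log n)^{q-1}$ and $n$ is large. Every selection rule misidentifies $S_0$ with probability at least $1/2-n^{-1/2}$ under some model of signal strength at least $(\log n)^{-q-3}$.*

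*(ii) In the lattice system, under (A1), (A3) and (A4), there is $\kappa>0$ such that $\mathrm P(\widehat S=S_0)\to1$ uniformly over $J\le\kappa\log n$ and over models of signal strength at least $n^{-1/3}$.*

## 5 GAM VERSUS GLM IN CREDIT RATING

ZLYH compare their GAM with linear logistic regression. The next result shows that allowing nonlinear components costs exactly one factor of $\log n$ in the number of usable ratios. Corollary 1 is therefore not a consequence of ordinary collinearity.

**Theorem 4** *Consider the logistic model with $m=\vartheta_0+\sum\vartheta_\alpha X_\alpha$, where $|m|$ and all slopes are bounded by $C_m\ge2$. Let $k\ge4$, and let $\mathbf U$ have a density bounded above and below on $\Omega$.*

*(i) In every ratio system, for large $n$, all but $C(\log n)^{k-1}$ slopes have the following property. Every estimator errs by at least $1/2$ with probability at least $1/2-n^{-1/2}$ under some model.*

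*(ii) For each $\epsilon>0$ there are $c>0$ and systems of at least $c(\log n)^{k-1}$ ratios in which all slopes can be estimated within $n^{-1/2+\epsilon}$, with probability tending to one uniformly.*

These results have the following limits. The upper and lower constants are not matched, so they give no numerical rule for a particular data set. Attainment is proved for specific systems, and other systems can be much worse. The case $k=3$ is not settled. The lower bounds perturb up to order $(\log n)^{q-1}$ components, so they do not apply to models known to be sparser than that.

## APPENDIX

The constants $c,C>0$ may change from line to line and never depend on $n,d,J$ or $\kappa$. We write $a\preceq a'$ if $a\le n^{C\kappa}a'$ for large $n$. Thus, when $J\le\kappa\log n$, the factors $C^J$, $d$ and all powers of $\log n$ are $\preceq1$. We take $\kappa\le1$. "With high probability" (whp) means with probability tending to one, uniformly over the models considered. A *form* is a homogeneous polynomial, and its *size* is the sum of the absolute values of its coefficients.

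The assumptions are as follows.

(A1) *The observations are iid from (1), with $m\in\mathcal M(C_m)$ centered and $C_m\ge2$.*

(A2) *$X_\alpha=\varphi_\alpha(\mathbf V)$, where $\mathbf V$ takes values in a fixed compact cube of $\mathbb R^q$. Each $\varphi_\alpha$ maps the cube into $[0,2]$, and is holomorphic and bounded by $C_\varphi$ on a fixed complex neighborhood of it. The intervals $I_\alpha\subset[0,2]$ have length at least $c_I>0$.*

(A3) *The predictors are given by (3) with $k\ge4$. The density $f$ of $\mathbf U$ satisfies $0<c_f\le f\le C_f$ on $\Omega$.*

(A4) *$K$ is a symmetric Lipschitz probability density on $\mathbb R$, supported on $[-1,1]$. For a fixed $A\ge0$, $(\log n)^{-A}\le n^{1/5}h\le(\log n)^A$. The number of knots satisfies $N\asymp n^{1/4}\log n$.*

### A.1. Preliminaries

Identify $\theta\in\mathbb R^k$ with the polynomial $\theta(z)=\sum_j\theta_jz^{j-1}$, and put

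$$Q_w(z)=w_1+\dots+w_pz^{p-1}+z^p.$$

The weight vectors in (3) are $zQ_w$ and $Q_w$. Let $\Pi_\alpha$ be the plane they span when $w=w^\alpha$.

Let $\mathcal O$ be the open set of $w$ for which $Q_w$ has distinct negative roots $a_1<\dots<a_p$. Let $y_l\in\mathbb R^p$ be the coefficient vector of $Q_w(z)/(z-a_l)$. On $\mathcal O$, the $a_l$ and $y_l$ are analytic in $w$, and all entries of $w$ and $y_l$ are positive.

Let $\mathcal E_1$ be the standard basis of $\mathbb R^p$, and let $\mathcal E_2=\{e+(1,\dots,1):e\in\mathcal E_1\}$, which is also a basis. Since $p\ge2$, no member of $\mathcal E_1$ is parallel to a member of $\mathcal E_2$. Put $J'=(p+1)J$ and

$$\rho_{l,e,e'}(w)=\langle e,y_l\rangle/\langle e',y_l\rangle,\qquad e\in\mathcal E_1,\ e'\in\mathcal E_2 .$$

**Lemma A.1** *There is $w^\circ\in\mathcal O$ such that, for every sufficiently small fixed $\varepsilon>0$ and every $J\ge1$, some $\zeta\in[0,1]^p$ satisfies*

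$$|\rho_{l,e,e'}(w^\alpha)-j/j'|\ge cJ^{-p-3}$$

*for all $\alpha,l,e,e'$ and all integers $j,j'$ with $0<|j|,|j'|\le J'$.*

PROOF. As $w$ ranges over an open set, $y_l$ ranges over a relatively open subset of the affine hyperplane on which the last coordinate is one. Such a subset spans $\mathbb R^p$. Hence a locally constant $\rho_{l,e,e'}$ would force $e$ and $e'$ to be parallel. The gradients of these finitely many functions are therefore all nonzero on a dense open set. Take $w^\circ$ in that set.

For small $\varepsilon$, each $\rho_{l,e,e'}$ has a partial derivative bounded away from zero on $w^\circ+[0,\varepsilon]^p$. If $\zeta$ is uniform, each event $|\rho_{l,e,e'}(w^\alpha)-j/j'|<t$ has probability at most $CJt$. There are at most $CJ^{p+2}$ such events. Take $t=cJ^{-p-3}$ with $c$ small. ∎

We fix $\varepsilon$ so small that, in addition, the intervals with centers $a_l$ and radii $(p+1)\varepsilon/\min_e\langle e,y_l\rangle$ are a positive distance apart, uniformly on $w^\circ+[0,\varepsilon]^p$.

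The next lemma separates $J^p$ planes by forms whose degree is only of order $J$.

**Lemma A.2** *Let $M=4p^2J'-1$. For every $\alpha$ and every multi-index $\nu$ with $|\nu|=M$, there is a real form $F_{\alpha,\nu}$ of degree $M$ and size at most $C^J$ such that*

$$F_{\alpha,\nu}(\theta)=\theta^\nu\ \text{ on }\Pi_\alpha,\qquad F_{\alpha,\nu}=0\ \text{ on }\Pi_\beta\quad(\beta\ne\alpha).$$

PROOF. *Step 1: a form of fixed degree that vanishes on many planes.* Let $\ell(w)=\langle e,w\rangle-c_0$ be an affine function. For a monic $\theta$ of degree $p+1$ with roots $z_0,\dots,z_p$, define $w^{(i)}$ by $Q_{w^{(i)}}=\theta(z)/(z-z_i)$.

The product $\prod_{i=0}^p\ell(w^{(i)})$ is symmetric in the roots and has degree at most $p$ in each of them. It is therefore a polynomial of total degree at most $p$ in $\theta_1,\dots,\theta_{k-1}$. Homogenize it with $\theta_k$ to obtain a form $\Gamma_\ell$ of degree $p$. The coefficients of $\Gamma_\ell$ are polynomials in $(e,c_0)$, so they are bounded when $(e,c_0)$ is bounded.

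Since $(z-t)Q_w/(z-a_l)=Q_w-(t-a_l)Q_w/(z-a_l)$, we have

$$\Gamma_\ell\{(z-t)Q_w\}=\ell(w)\prod_{l=1}^p\{\ell(w)-(t-a_l)\langle e,y_l\rangle\}.\tag{A.1}$$

By homogeneity and continuity, $\Gamma_\ell$ vanishes on $\Pi_\beta$ whenever $\ell(w^\beta)=0$.

*Step 2: two products.* Fix $\alpha$. Put $\ell_{e,j}(w)=\langle e,w-w^\alpha\rangle+\varepsilon j/J$ and

$$F_i=\prod_{e\in\mathcal E_i}\ \prod_{0<|j|\le J'}\Gamma_{\ell_{e,j}},\qquad i=1,2.$$

These forms have degree $s=2p^2J'$ and size at most $C^J$. If $\beta\neq\alpha$, some $e\in\mathcal E_i$ makes $j=\langle e,\alpha-\beta\rangle$ a nonzero integer with $|j|\le J'$. Then $\ell_{e,j}(w^\beta)=0$. So both forms vanish on $\Pi_\beta$.

Let $f_i(t)=F_i\{(z-t)Q_{w^\alpha}\}$. By (A.1) and Stirling's formula, $f_i$ has degree $s$, and its leading coefficient has modulus at least $C^{-J}$. Its zeros form a uniformly bounded set $Z_i$, made up of the $p^2$ progressions

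$$a_l+\frac{\varepsilon j}{J\langle e,y_l\rangle},\quad 0<|j|\le J'\qquad(e\in\mathcal E_i,\ 1\le l\le p).$$

Progressions with different $l$ are separated by the choice of $\varepsilon$. For equal $l$, a point of $Z_1$ and a point of $Z_2$ differ by

$$\frac{\varepsilon|j'|}{J\langle e,y_l\rangle}\,\big|j/j'-\rho_{l,e,e'}(w^\alpha)\big| .$$

Lemma A.1 therefore gives $\operatorname{dist}(Z_1,Z_2)\ge2\varrho$ with $\varrho=cJ^{-p-4}$.

In a progression with step $\sigma\asymp1/J$, the $r$-th nearest point to any $t\in\mathbb C$ is at distance at least $(r-1)\sigma/2$. If the nearest point is at distance at least $\varrho$, the product of all the distances is at least $\varrho\,(2J'-1)!\,(\sigma/2)^{2J'-1}\ge C^{-J}$. Thus

$$|f_i(t)|\ge C^{-J}\quad\text{whenever }\operatorname{dist}(t,Z_i)\ge\varrho.\tag{A.2}$$

*Step 3: a Bézout identity.* Let $P(t)$ be the value of $\theta^\nu$ at $\theta=(z-t)Q_{w^\alpha}$. It has degree at most $M=2s-1$ and coefficients bounded by $C^J$. Since $f_1$ and $f_2$ are coprime, $P=P_1f_1+P_2f_2$ for real polynomials $P_1,P_2$ of degree less than $s$.

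Let $\mathcal N$ be the $\varrho$-neighborhood of $Z_2$. By partial fractions, for $t$ outside its closure,

$$\frac{P_1(t)}{f_2(t)}=\frac1{2\pi\mathrm i}\oint_{\partial\mathcal N}\frac{P(z)}{f_1(z)f_2(z)}\,\frac{dz}{t-z}.$$

The contour has length at most $2\pi\varrho s$, and (A.2) holds on it for both $i$. Hence $|P_1|\le C^J$ on a fixed large circle. By Cauchy's estimate, the coefficients of $P_1$ are bounded by $C^J$. The same holds for $P_2$.

On $\theta=(z-t)Q_{w^\alpha}$ we have $\theta_k=1$ and $t=-\theta_1/w_1^\alpha$. The required form is therefore

$$F_{\alpha,\nu}(\theta)=\sum_{i=1}^2\theta_k^{s-1}P_i\Big(\frac{-\theta_1}{w^\alpha_1\theta_k}\Big)F_i(\theta).\qquad∎$$

From now on, additive functions and their components are also viewed as functions of $u\in\Omega$.

**Proposition A.1** *In the lattice system there are linear operators $T_\alpha$, with norm at most $C^J\log n$ on each of $L^1(\Omega)$, $L^2(\Omega)$ and $L^\infty(\Omega)$, such that every additive $g$ with $C^1$ components satisfies*

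$$\inf_{a\in\mathbb R}\|g_\alpha-a-T_\alpha g\|_\infty\le C^J|g|_*/n.$$

PROOF. By approximation in $C^1(R_\beta)$, we may assume the components are smooth. Each $g_\beta$ depends on $u$ only through the two linear forms spanning $\Pi_\beta$. By the chain rule, $F(\nabla)g_\beta$ depends only on the restriction of the form $F$ to $\Pi_\beta$. Lemma A.2 thus gives

$$\partial^\nu g_\alpha=F_{\alpha,\nu}(\nabla)g,\qquad|\nu|=M.\tag{A.3}$$

Let $\chi$ be a $C^M$ probability density supported on $\Omega_0=[5/4,7/4]^k$ with

$$\|\partial^\mu\chi\|_\infty\le C(CM)^{|\mu|},\qquad|\mu|\le M.\tag{A.4}$$

To construct it, convolve in each coordinate one uniform density of width $1/4$ with $M+1$ uniform densities of width $1/\{4(M+1)\}$.

Average Taylor's formula about $v$ against $\chi(v)$. For a polynomial $P$ of degree less than $M$, this gives

$$g_\alpha(u)=P(u)+M\sum_{|\nu|=M}\frac1{\nu!}\int_0^1t^{M-1}\int(u-v)^\nu\,(\partial^\nu g_\alpha)\{u+t(v-u)\}\,\chi(v)\,dv\,dt .$$

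Insert (A.3) and integrate by parts in $v$, which produces a factor $t^{-M}$:

$$g_\alpha(u)=P(u)+\int_0^1\frac{dt}{t}\int\psi(u,v)\,g\{u+t(v-u)\}\,dv,$$

$$\psi(u,v)=M\sum_{|\nu|=M}\frac1{\nu!}F_{\alpha,\nu}(-\nabla_v)\{(u-v)^\nu\chi(v)\}.$$

We have $\int\psi\,dv=0$. Also $\sum_{|\nu|=M}1/\nu!=k^M/M!$, so Leibniz's rule and (A.4) give

$$|\psi|\le C^JM^M/M!\le C^J.$$

Let $\mathcal Rg$ be the part of the integral over $t\ge1/n$, and let $\xi$ be the remainder. Subtracting $g(u)$ inside the inner integral shows that $\|\xi\|_\infty\le C^J|g|_*/n$. The operator $\mathcal R$ has norm at most $C^J\log n$ on each of the three spaces. This follows from Minkowski's inequality, changing variables in $u$ for $t\le1/2$ and in $v$ for $t>1/2$.

It remains to remove $P$, using the scale invariance of ratios. With $\lambda=8/7$, define $\Delta\phi(u)=\phi(\lambda u)-\phi(u)$ on $\Omega_0$. Then $\Delta g_\alpha=0$, so $\Delta P=-\Delta(\mathcal Rg+\xi)$.

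Let $\mathcal D$ be the following linear map. It projects in $L^2(\Omega_0)$ onto polynomials of degree less than $M$, drops the constant term, and divides the homogeneous part of degree $j$ by $\lambda^j-1$. Then $\mathcal D\Delta P=P-P(0)$. The orthonormal Legendre polynomials on $\Omega_0$ of degree less than $M$ have coefficients bounded by $C^M$. So $\mathcal D$ maps $L^1(\Omega_0)$ to $L^\infty(\Omega)$ with norm at most $C^J$. Consequently

$$g_\alpha-P(0)=(\mathrm{Id}-\mathcal D\Delta)(\mathcal Rg+\xi),$$

and $T_\alpha=(\mathrm{Id}-\mathcal D\Delta)\mathcal R$ has the stated properties. ∎

In particular, under (A3) with $J\le\kappa\log n$,

$$\|g_\alpha-\mathsf Eg_\alpha\|\preceq\|g\|+|g|_*/n.\tag{A.5}$$

**Lemma A.3** *Under (A3), the density $f_\alpha$ of $X_\alpha$ satisfies $c\operatorname{dist}(y,\partial R_\alpha)^{k-1}\le f_\alpha(y)\le C$ on $R_\alpha$. If also (A4) holds, $0\le W\le CK_h(X_\alpha-x)$ and $\beta\ne\alpha$, then*

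$$\|\mathsf E(W\mid X_\beta)\|^2\le C^Jh^{-k/(k+1)}.$$

PROOF. The upper bound on $f_\alpha$ holds because $X_\alpha$ is affine in $U_k$, with slope bounded below.

For the lower bound, join the center of $\Omega$ to a point where $X_\alpha$ is maximal (if $y\ge1$) or minimal (if $y<1$). The value $y$ is taken on this segment at a fraction $t\ge c\operatorname{dist}(y,\partial R_\alpha)$ of the way from the extreme point. The ball of radius $t/2$ about that location lies in $\Omega$. The level set $\{X_\alpha=y\}$ is a hyperplane through the center of this ball, so the coarea formula gives the bound.

Every unit vector $\theta\in\Pi_\alpha$ has $|\theta^\nu|\ge k^{-M/2}$ for some $\nu$ with $|\nu|=M$. The form $F_{\alpha,\nu}$ vanishes on $\Pi_\beta$ and is $C^J$-Lipschitz on the unit ball. Hence $\operatorname{dist}(\theta,\Pi_\beta)\ge C^{-J}$. The matrix of the four weight vectors of $X_\alpha$ and $X_\beta$ thus has smallest singular value at least $C^{-J}$. The four weighted sums have joint density at most $C^J$, and therefore so does $(X_\alpha,X_\beta)$.

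Write $\omega(X_\beta)=\mathsf E(W\mid X_\beta)\le C/h$, and let $E=\{y\in R_\beta:\omega(y)>t\}$. Markov's inequality and the lower bound on $f_\beta$ give

$$c|E|^k\le\mathrm P(X_\beta\in E)\le C/t.$$

Thus

$$\mathsf E\omega^2=\mathsf E(W\omega)\le Ct+Ch^{-1}\mathsf E[W1\{X_\beta\in E\}]\le Ct+C^Jh^{-1}t^{-1/k}.$$

Take $t=h^{-k/(k+1)}$. ∎

**Lemma A.4** *Assume (A1), (A3), (A4) and $J\le\log n$, and put $e_n=dN(\log n)/n$. Whp, for all $S$,*

$$\widehat L(\bar{\check m}_S)-\widehat L(m)\le-c\|\check m_S-m\|^2+Ce_n,$$

*and the left side is at least $-Ce_n$ for all $S\supset S_0$.*

PROOF. The functions $\bar g$, $g\in\mathcal M(C_m)$, are uniformly bounded on the support of $\mathbf X$. They are determined by $O(dN)$ coefficients of size $O(d)$. They therefore have a $1/n$-net in the supremum norm with log-cardinality at most $CdN\log n$.

The one-observation log-likelihood ratio of $\bar g$ to $m$ is bounded. Its mean lies between $-C\|\bar g-m\|^2$ and $-c\|\bar g-m\|^2$, and its variance is at most $C\|\bar g-m\|^2$. Bernstein's inequality on the net gives, whp and for all $g$,

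$$-C\|\bar g-m\|^2-Ce_n\le\widehat L(\bar g)-\widehat L(m)\le-c\|\bar g-m\|^2+Ce_n .$$

Finally, $\|\bar g-g\|_\infty^2\le Cd^2N^{-4}=o(e_n)$, and $g=m$ is admissible when $S\supset S_0$. ∎

### A.2. Proof of Theorem 1

Let $D=\lceil\log n\rceil$. Let $\mathcal T_\alpha$ be the span of the $D$ functions $\sin(2\pi jx/|I_\alpha|)$, $1\le j\le D$.

Composed with $\varphi_\alpha$, each of these functions is holomorphic and bounded by $e^{CD}$ on the neighborhood in (A2). Truncate its Chebyshev expansion at degree less than $R$ in each variable. The error on the cube is at most $Ce^{CD-cR}$. Choose $R=\lceil C_1\log n\rceil$ so that this is at most $n^{-2}$.

Let $\mathcal A$ be any set of $d_0=\lfloor R^q/D\rfloor+1$ indices. Truncating the expansion of $\sum_{\beta\in\mathcal A}t_\beta\circ\varphi_\beta$ defines a linear map from $\bigoplus_{\beta\in\mathcal A}\mathcal T_\beta$ to a space of dimension $R^q<d_0D$. Take a nonzero element $(t_\beta)$ of its kernel. Normalize it so that $\max_\beta\|t_\beta\|_\infty=1$, and let the maximum be attained at $\alpha$. All sine coefficients are at most $2$ in modulus, so for large $n$

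$$\Big|\sum_{\beta\in\mathcal A}t_\beta(X_\beta)\Big|\le2d_0Dn^{-2}\le1/n.$$

By Bernstein's inequality for trigonometric polynomials, $\|t_\beta'\|_\infty\le CD$ and $\|t_\beta''\|_\infty\le CD^2$.

Put $g=c_1D^{-2}\sum_\beta t_\beta$, with centered components $g_\beta=c_1D^{-2}(t_\beta-\mathsf Et_\beta)$ and with $c_1$ small. The interval $I_\alpha$ is a full period of $t_\alpha$, so $|t_\alpha|$ takes both values $0$ and $1$ on it. Hence

$$g\in\mathcal M(1),\qquad|g(\mathbf X)|\le1/n,\qquad\sup_{I_\alpha}|g_\alpha|\ge c_1D^{-2}/2.\tag{A.6}$$

Call $\alpha$ *masked* if some centered $g$ satisfies (A.6). We have shown that every set of $d_0$ indices contains a masked one. So at most $R^q/D\le C(\log n)^{q-1}$ indices are not masked.

Let $\alpha$ be masked, and let $m\in\mathcal M(C_m-1)$ be centered. Both $m$ and $m+g$ satisfy (A1). Since $b''\le1/4$, the Kullback–Leibler divergence between their sample distributions is at most $1/(8n)$. Their total variation distance is therefore at most $n^{-1/2}$.

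Under $m$, an honest SCC consequently contains both $m_\alpha$ and $m_\alpha+g_\alpha$ with probability at least $0.9-n^{-1/2}$. On that event its maximal width is at least $c_1D^{-2}/2$. ∎

### A.3. Proof of Theorem 2

*Step 1: the pilot.* Fix a half $H$ and put $r=m-\check m$. Its intercept is $r_0$ and its components are $r_\beta$. Lemma A.4 gives $\|r\|\preceq n^{-3/8}$ whp. The pilot components are uniformly Lipschitz and empirically centered. The Dvoretzky–Kiefer–Wolfowitz inequality therefore gives $\max_\beta|\mathsf Er_\beta|\preceq n^{-1/2}$ whp. By (A.5), $\max_\beta\|r_\beta\|\preceq n^{-3/8}$.

A function $\phi$ on $\Omega$ with bounded supremum and Lipschitz constant satisfies $\|\phi\|_\infty^{k+2}\le C\|\phi\|^2$. Since $r_\beta'$ is Lipschitz, Landau's inequality gives $\sup_{R_\beta}|r'_\beta|\le C\sup_{R_\beta}|r_\beta|^{1/2}$. Also $|r_0|\le\|r\|+\sum_\beta|\mathsf Er_\beta|$. Combining these with Markov's and Hoeffding's inequalities, conditionally on the pilot, we obtain whp

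$$|r|_*\preceq n^{-\eta},\qquad\mathsf E_H\Big(r^2+\sum_\beta r_\beta^2\Big)\preceq n^{-3/4},\qquad\max_\beta|\mathsf E_Hr_\beta|\preceq n^{-1/2}.\tag{A.7}$$

*Step 2: good weights exist.* Condition on the pilot, and fix $\alpha$ and a grid point $x$. Put $\omega_\beta=\mathsf E(W\mid X_\beta)-\mathsf EW$. With $T_\beta^*$ the adjoint for Lebesgue measure on $\Omega$, define

$$\gamma^\circ=\mathsf EW+f^{-1}\sum_{\beta\ne\alpha}T_\beta^*(\omega_\beta f).$$

Proposition A.1 and Lemma A.3 give

$$\|\gamma^\circ\|_\infty\preceq h^{-1},\qquad\|\gamma^\circ\|^2\preceq h^{-k/(k+1)}.\tag{A.8}$$

The population version of $\Lambda_H$ is

$$\Lambda(g)=\mathsf EW\,\mathsf Eg+\sum_{\beta\ne\alpha}\mathsf E(\omega_\beta g_\beta).$$

Since $\mathsf E\omega_\beta=0$ and $\mathsf E|\omega_\beta|\le C$, Proposition A.1 yields

$$|\Lambda(g)-\mathsf E(\gamma^\circ g)|\preceq|g|_*/n.\tag{A.9}$$

Each $G\in\{1,W,\gamma^\circ\}$ satisfies $\|G\|_\infty\preceq h^{-1}$ and $\|G\|^2\preceq h^{-1}$. Apply Bernstein's inequality to the positive and negative parts of $G1\{X_\beta\ge t\}$, for $t$ in a grid of mesh $1/n$, and use monotonicity in $t$. With probability at least $1-n^{-3}$,

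$$\max_\beta\sup_t|(\mathsf E_H-\mathsf E)\,G1\{X_\beta\ge t\}|\preceq n^{-2/5}.$$

Write each $g_\beta$ as its value at the left end of $R_\beta$ plus the integral of its derivative. This gives $|(\mathsf E_H-\mathsf E)(Gg)|\preceq n^{-2/5}|g|_*$ for all additive $g$ at once. Bernstein's inequality also gives $\mathsf E_H(\gamma^\circ)^2\preceq h^{-k/(k+1)}$ with the same probability.

The vector $\{\gamma^\circ(\mathbf U_i)\}_{i\in H}$ is a competitor in (5). By (A.8), (A.9) and a union bound, the minimizer satisfies whp, for all $\alpha$ and all grid points,

$$\mathcal J(\gamma)\preceq n^{-2/5-\eta}+\delta_n+n^{-11/20}\le3\delta_n,\qquad\delta_n=n^{-2/5-1/(10k+10)}.$$

*Step 3: the correction.* Taylor's formula gives

$$\widehat\Lambda_H=\mathsf E_H(\gamma r)+\mathsf E_H\Big\{\gamma\,\frac{Y-b'(m)}{b''(\check m)}\Big\}+O\big(\max_i|\gamma_i|\,\mathsf E_Hr^2\big).$$

The weights do not depend on the responses in $H$. By Hoeffding's inequality, the middle term is $\preceq(\mathsf E_H\gamma^2/n)^{1/2}$ whp, for all $\alpha$ and all grid points. The three terms of (5), together with (A.7), then give $|\widehat\Lambda_H-\Lambda_H(r)|\preceq\mathcal J(\gamma)$.

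Lemma A.3 and Bernstein's inequality show that, whp, $c\le\mathsf E_HK_h(X_\alpha-x)\le C$ for all $\alpha$ and all $x\in I$. So $|\mathsf E_HW\cdot\mathsf E_Hr_\alpha|\preceq n^{-1/2}$. Moving $x$ to the nearest grid point changes $W$ by at most $C/(nh^2)$. Therefore, with $r_{-\alpha}=r-r_\alpha$, whp

$$\max_\alpha\sup_{x\in I}|\widehat\Lambda_H-\mathsf E_H(Wr_{-\alpha})|\preceq\delta_n.\tag{A.10}$$

*Step 4: comparison of the roots.* The value $\widetilde\Psi\{m_\alpha(x)\}$ has mean $O(h)$. Whp it deviates from its mean by $O[\{\log n/(nh)\}^{1/2}]$, uniformly in $\alpha$ and $x$. Also, whp, $\widetilde\Psi'(a)\le-c$ for $|a-m_\alpha(x)|\le1$. Hence $|\widetilde m_\alpha(x)-m_\alpha(x)|\le C_2h$.

For $|a-m_\alpha(x)|\le2C_2h$ and $|X_\alpha-x|\le h$, the mean value theorem gives

$$|b'(a+m_{-\alpha})-b'(a+\check m_{-\alpha})-b''(\check m)r_{-\alpha}|\le C|r_{-\alpha}|(h+|r_\alpha|+|r_{-\alpha}|).$$

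By (A.7), the bound $K_h\le C/h$ and the Cauchy–Schwarz inequality, the $K_h$-weighted average of the right side is

$$\preceq h(n^{-3/4}/h)^{1/2}+n^{-3/4}/h\preceq n^{-19/40}\le\delta_n .$$

With (A.10), this shows that $|\widehat\Psi(a)-\widetilde\Psi(a)|\preceq\delta_n$ for such $a$. The function $\widehat\Psi$ is strictly decreasing. For small $\kappa$ it therefore has a unique root, which lies within $n^{C\kappa}\delta_n$ of $\widetilde m_\alpha(x)$. Since $1/(10k+10)>1/(20k)$, taking $\kappa$ small proves (4).

*Step 5: coverage.* Let $f$ be Lipschitz. Then $G=f\,b''(m)$ is bounded and $Cd$-Lipschitz on $\Omega$. Write $X_\alpha=\{u_k+A(u')\}/B(u')$ with $u'=(u_1,\dots,u_{k-1})$, and put $s_y=yB-A$. The density of $X_\alpha$ under the measure $G(u)\,du$ is

$$D_\alpha(y)=\int G\{u',s_y(u')\}\,B(u')\,1\{1\le s_y(u')\le2\}\,du'.$$

On $R_\alpha$ we have $\partial s_y/\partial u_1=yw_1^\alpha\ge c$. So replacing $y$ by $y'$ changes the indicator on a set of measure $O(|y-y'|)$. It follows that $D_\alpha$ is $Cd$-Lipschitz. By the symmetry of $K$,

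$$\mathsf E\widetilde\Psi\{m_\alpha(x)\}=m'_\alpha(x)\int K_h(y-x)(y-x)D_\alpha(y)\,dy+O(h^2)=O(dh^2).$$

For $h=n^{-1/5}$, the error of the oracle smoother is therefore, whp and uniformly, at most

$$C(d+\sqrt{\log n})\,n^{-2/5}=o\{n^{-2/5}(\log n)^{k-1}\}.$$

Combining this with (4) proves the coverage statement. ∎

### A.4. Proof of Theorem 3

(i) Take $\mathcal A$, $\alpha$ and $g$ from Section A.2. All components of $g$ are bounded by $CD^{-2}$. The function $t_\alpha$ has Lebesgue mean zero on $I_\alpha$, and the Cauchy–Schwarz inequality gives $1=\|t_\alpha\|_\infty^2\le CD\int_{I_\alpha}t_\alpha^2$. By the density condition, $\|g_\alpha\|\ge cD^{-5/2}$.

With $\sigma=(\log n)^{-q}$, put

$$m^{(0)}=\sigma\sum_{\beta\in\mathcal A\setminus\{\alpha\}}(X_\beta-\mathsf EX_\beta),\qquad m^{(1)}=m^{(0)}+\sigma g.$$

Both satisfy (A1) for large $n$, because $d_0\sigma\to0$. In both models, the components in $\mathcal A\setminus\{\alpha\}$ have norm at least $c\sigma$. Component $\alpha$ vanishes in $m^{(0)}$, and has norm at least $c\sigma D^{-5/2}\ge(\log n)^{-q-3}$ in $m^{(1)}$.

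The two models thus have different sets $S_0$, while their sample distributions are within $n^{-1/2}$ in total variation. The two error probabilities of any rule sum to at least $1-n^{-1/2}$.

(ii) Work on the event of Lemma A.4.

*Overfitting.* If $S\supsetneq S_0$, then

$$\mathrm{BIC}_S-\mathrm{BIC}_{S_0}\ge N(\log n)^k/n-Ce_n>0$$

for large $n$, because $d\log n\le(\log n)^{k-1}$.

*Underfitting.* If $\alpha\in S_0\setminus S$, the $\alpha$-th component of $m-\check m_S$ is $m_\alpha$. By (A.5), $\|m-\check m_S\|^2\ge n^{-2/3-C\kappa}$. Hence

$$\mathrm{BIC}_S-\mathrm{BIC}_{S_0}\ge cn^{-2/3-C\kappa}-Ce_n-CdN(\log n)^k/n.$$

The subtracted terms are $n^{-3/4}$ up to logarithms. The difference is therefore positive for small $\kappa$ and large $n$. ∎

### A.5. Proof of Theorem 4

(i) Repeat the argument of Section A.2 with $q=k-1$, and with $\mathcal T_\alpha$ spanned by the single function $x$. Any $R^{k-1}+1$ ratios then have a linear combination that is bounded by $1/n$ and whose largest coefficient has modulus one. Compare this model with $m=0$. The corresponding slopes differ by one, and the total variation distance is at most $n^{-1/2}$. So at most $R^{k-1}$ slopes lack the stated property.

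(ii) For $J\ge2$ and $\alpha\in\{0,\dots,J-1\}^{k-1}$, let $B_\alpha$ have first $k-1$ coordinates $\alpha/(kJ)$ and total one. Put $X_\alpha=U_k/\langle B_\alpha,\mathbf U\rangle$. The index $\alpha=0$ gives the intercept. The form

$$F(\theta)=\prod_{l=1}^{k-1}\ \prod_{0\le j<J,\ j\ne\alpha_l}\Big(\theta_l-\frac{j}{kJ}\sum_{i=1}^k\theta_i\Big)$$

has degree $M=(k-1)(J-1)$ and size at most $C^J$. It vanishes at every $B_\beta$ with $\beta\ne\alpha$. By Stirling's formula, $|F(B_\alpha)|\ge C^{-J}$. For $g=\sum_\beta c_\beta X_\beta$,

$$F(\nabla)(g/u_k)=(-1)^MM!\,c_\alpha F(B_\alpha)\langle B_\alpha,u\rangle^{-M-1}.$$

Integrate against a density $\chi$ satisfying (A.4), and integrate by parts. This gives

$$|c_\alpha|\le C^J(M^M/M!)\|g\|\le C^J\|g\|.$$

The argument of Lemma A.4, applied in dimension $J^{k-1}$, shows that the constrained maximum likelihood fit has squared $L^2$ error at most $CJ^{k-1}(\log n)/n$ whp. Apply the last inequality to its error, and take $J=\lfloor\kappa\log n\rfloor$ with $\kappa=\kappa(\epsilon)$ small. ∎
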